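\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{property}{Property}[section]
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Monotonicity of the Optimal Resource Allocation for a Two-Node Tandem Queueing System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two exponential service nodes in series, with Poisson arrivals and linear holding costs. At each node the service rate and the resource cost increase strictly with the resource allocated. We give a short proof of the monotonicity theorem of Liu, Chen and Wu: for the relative value function of the average cost problem, and for every choice of minimizers in its optimality equation, an extra customer at a node never lowers the allocation to that node. One exchange of actions gives submodularity, with no separate boundary cases. The optimality equation then supplies the strict inequalities needed to compare arbitrary minimizers. We do not assume that the decision at a node is independent of the other queue.
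\end{abstract}

\begin{keyword}
Markov decision problem \sep Tandem system \sep Monotone policy \sep Submodularity \sep Average costs
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec1}

We consider two queues in series and a controller who buys service resource for each of them, so as to minimize the long-run average of the holding and resource costs. It is natural to expect that a longer queue receives at least as much resource as a shorter one. This is the main theorem of Liu et al.\ (2015), their Theorem 1, and it is the subject of this paper. The theorem compares \emph{arbitrary} minimizers in the optimality equation, so it says more than that some optimal policy is monotone.

Monotone control of such systems has a long history. Rosberg et al.\ (1982) treated a tandem system in which only the first node is controlled. Weber and Stidham (1987) proved monotonicity for cycles and series of controlled queues with convex holding costs, under both discounted and average costs. Veatch and Wein (1992) and Glasserman and Yao (1994) obtained more general results from submodularity, the latter by taking the numbers of events as the state. Koole (2006) surveys the usual method, in which a family of four-point inequalities is propagated through each operator of the value iteration.

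Closest to the present work are Weber and Stidham (1987), Glasserman and Yao (1994) and Liu et al.\ (2015). The inductions in these papers give weak inequalities for the value function. Weak inequalities order the optimal actions once ties are broken consistently, but they do not order arbitrary minimizers. For example, with linear rates and costs they leave open that every action is optimal in two neighbouring states. The proof of Liu et al.\ uses three inductions and does not establish the strictness that excludes this. It also takes the minimizer at node 1 to be independent of the queue at node 2, which the optimality equation does not impose.

Our proof has two steps. The first propagates a single inequality, and one calculation covers the arrivals, both nodes and all boundary states. Its ingredients are known: the event counts are those of Glasserman and Yao, the exchange of actions is the argument of Topkis (1978) for minimizing over a lattice, and the resulting weak inequalities are those of Weber and Stidham. The second step obtains strictness without returning to the value iteration. The optimality equation gives it directly at node 2, and at node 1 when node 2 is empty. One term kept from the first step then carries it to all remaining states. We have not seen this second step elsewhere.

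Section \ref{sec2} describes the model and Section \ref{sec3} the optimality equation. Section \ref{sec4} states the results, and Section \ref{sec5} concludes. The whole proof is in Appendices A and B. Appendix C recalls why a relative value function exists.

\section{Model description}\label{sec2}

Customers arrive at node 1 in a Poisson stream of rate $\lambda>0$, move to node 2 after service, and leave after service there. The state is the pair of queue lengths $x=(x_1,x_2)\in E=\{0,1,2,\dots\}^2$, and $e_1,e_2$ are the unit vectors.

The controller allocates an amount of resource from $A_1=[0,a_{\max}]$ to node 1 and from $A_2=[0,b_{\max}]$ to node 2. With allocation $a$, node $i$ serves at the exponential rate $\mu_i(a)$ and costs $c_i(a)$ per unit time. The functions $\mu_i$ and $c_i$ are strictly increasing and vanish at $0$, and $c_i$ is continuous. Each customer at node $i$ costs $h_i>0$ per unit time. The maximal rates $\bar\mu_1=\mu_1(a_{\max})$ and $\bar\mu_2=\mu_2(b_{\max})$ both exceed $\lambda$.

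At an empty node a positive allocation has a positive cost and no effect, so $0$ is the only optimal action. We may therefore take the set of admissible actions to be $A_i(x)=A_i$ if $x_i\ge1$ and $A_i(x)=\{0\}$ if $x_i=0$.

We regard the arrival stream as a node $0$ with one action: $A_0(x)=\{1\}$, $\mu_0(1)=\bar\mu_0=\lambda$ and $c_0(1)=0$. An event at node $i$ then moves the state from $x$ to $x+d_i$, where
\[
d_0=e_1,\qquad d_1=e_2-e_1,\qquad d_2=-e_2 .
\]
A positive action of node $i$ is admissible at $x$ exactly when $x+d_i\in E$.

\section{Optimization problem and optimality equation}\label{sec3}

Choose the unit of time so that $\bar\mu_0+\bar\mu_1+\bar\mu_2=1$, and uniformize. For $u:E\to\mathbb R$ and $i=0,1,2$, put
\begin{align*}
T_iu(x)&=\min_{a\in A_i(x)}\bigl\{c_i(a)+\mu_i(a)u(x+d_i)+[\bar\mu_i-\mu_i(a)]u(x)\bigr\},\\
Tu(x)&=h_1x_1+h_2x_2+T_0u(x)+T_1u(x)+T_2u(x).
\end{align*}
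Here and below, a term multiplied by the rate $0$ is omitted. As in Liu et al.\ (2015), the minima are taken to be attained; continuity of the $\mu_i$ is enough for this. The set of minimizers is denoted by $\arg T_iu(x)$.

The optimal average cost $g$ and the relative value function $v$ satisfy
\begin{equation}\label{acoe}
Tv=v+g ,
\end{equation}
and the optimal allocations to node $i$ in state $x$ are the elements of $\arg T_iv(x)$. There are two standard constructions of $v$. Both start from the recursion
\begin{equation}\label{vi}
v_0^\alpha=0,\qquad v_{n+1}^\alpha=T(\alpha v_n^\alpha),\qquad 0<\alpha\le1 .
\end{equation}
Liu et al.\ use value iteration, $v=\lim_n[v_n^1-v_n^1(0)]$, and take its convergence from the literature. Alternatively, one puts $v^\alpha=\lim_nv_n^\alpha$ for $\alpha<1$ and takes a pointwise limit of $v^\alpha-v^\alpha(0)$ along a sequence $\alpha\uparrow1$.

In this paper $v$ is any solution of \eqref{acoe} obtained in either way. The proof is the same for both. Appendix C checks that the second construction always yields a solution.

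\section{Structural properties of the optimal policy}\label{sec4}

We describe the state by the numbers of events at nodes $0,1,2$. Let
\[
L=\{p=(p_0,p_1,p_2)\in\mathbb Z^3:\ p_0\ge p_1\ge p_2\}.
\]
A point $p\in L$ \emph{represents} the state $x=(p_0-p_1,\,p_1-p_2)$, and we write $u(p)$ for $u(x)$. If $\eps_0,\eps_1,\eps_2$ are the unit vectors of $\mathbb Z^3$, then adding $\eps_i$ to $p$ adds $d_i$ to $x$. The set $L$ is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. Put
\[
\delta u(p,q)=u(p)+u(q)-u(p\wedge q)-u(p\vee q),\qquad p,q\in L,
\]
and call $u$ \emph{submodular} if $\delta u\ge0$. The relative value function has the following two properties.

\begin{property}[submodularity]\label{p1}
Let $p,q\in L$.

(i) $\delta v(p,q)\ge0$.

(ii) If $b\in\arg T_2v(p)$ and $b'\in\arg T_2v(q)$ are both positive, then
\[
\delta v(p,q)\ge\min\{\mu_2(b),\mu_2(b')\}\;\delta v(p+\eps_2,\,q+\eps_2).
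\]
\end{property}

When $x+d_i\in E$, let $D_i(x)=v(x)-v(x+d_i)$ be the saving from an event at node $i$.

\begin{property}[strictly increasing savings]\label{p2}
For $i=1,2$ and all $x\in E$ with $x_i\ge1$, we have $D_i(x+e_i)>D_i(x)$.
\end{property}

These properties give the theorem in the form stated by Liu et al.\ (2015).

\begin{thm}\label{thm1}
For the model of Section \ref{sec2} and the relative value function $v$ of Section \ref{sec3}, the following hold for every $x\in E$.

(i) If $b_1\in\arg T_2v(x+e_2)$ and $b_2\in\arg T_2v(x)$, then $b_1\ge b_2$.

(ii) If $a_1\in\arg T_1v(x+e_1)$ and $a_2\in\arg T_1v(x)$, then $a_1\ge a_2$.
\end{thm}

Appendix A proves Property \ref{p1}, and Appendix B deduces Property \ref{p2} and Theorem \ref{thm1}. A remark there extends the theorem to zero holding costs.

The minimizers are allowed to depend on both queue lengths. Whenever they can be chosen in the form $(f_1(x_1),f_2(x_2))$, as Liu et al.\ assume, the theorem says that $f_1$ and $f_2$ are nondecreasing.

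\section{Conclusion}\label{sec5}

We have derived the monotonicity of every optimal allocation from one exchange of actions and the optimality equation. No convexity or differentiability of $\mu_i$ or $c_i$ is needed. The proof also shows that, for $h_2>0$, node 2 never idles while it holds a customer.

Two extensions suggest themselves.

(i) The exchange in Appendix A does not depend on the number of nodes. In a longer series, the last nonempty node is the natural substitute for node 2 in Appendix B.

(ii) If the nodes draw on a common pool of resource, exchanging the actions node by node may violate the shared constraint. That model would need a further idea.

\section*{Appendix A}

\begin{proof}[Proof of Property \ref{p1}]
Let $u$ be submodular. Fix $i\in\{0,1,2\}$ and $p,q\in L$, and take $a\in\arg T_iu(p)$ and $a'\in\arg T_iu(q)$. By symmetry we may assume that $p_i<q_i$, or that $p_i=q_i$ and $a\le a'$. For $0\le s<\bar\mu_i$ put
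\[
\xi_s=\mathbf 1\{s<\mu_i(a)\}\,\eps_i,\qquad \xi'_s=\mathbf 1\{s<\mu_i(a')\}\,\eps_i .
\]
At any $r\in L$ where $a$ is admissible, its value in the minimization defining $T_iu(r)$ is $c_i(a)+\int_0^{\bar\mu_i}u(r+\xi_s)\,ds$. The same holds for $a'$ with $\xi'_s$.

The points $p+\xi_s$ and $q+\xi'_s$ lie in $L$. By our assumption, the $i$th coordinate of the first is at most that of the second. Hence
\[
(p+\xi_s)\wedge(q+\xi'_s)=(p\wedge q)+\xi_s,\qquad
(p+\xi_s)\vee(q+\xi'_s)=(p\vee q)+\xi'_s .
\]
These points also lie in $L$, so taking $s=0$ shows that $a$ is admissible at $p\wedge q$ and $a'$ is admissible at $p\vee q$. Use these two actions to bound $T_iu(p\wedge q)$ and $T_iu(p\vee q)$ from above. The resource costs cancel, and we get
\begin{equation}\label{exchange}
\delta(T_iu)(p,q)\ \ge\ \int_0^{\bar\mu_i}\delta u(p+\xi_s,\,q+\xi'_s)\,ds\ \ge\ 0 .
\end{equation}

The holding cost is linear in $p$, so $\delta(Tu)=\sum_i\delta(T_iu)\ge0$. Thus all the functions in \eqref{vi} are submodular. Subtracting constants and passing to the limit gives (i).

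By \eqref{acoe} and \eqref{exchange}, $\delta v=\sum_i\delta(T_iv)\ge\delta(T_2v)$. To get (ii), apply \eqref{exchange} with $u=v$, $i=2$ and the actions $b,b'$, and keep only the range $s<\min\{\mu_2(b),\mu_2(b')\}$ of the integral.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Property \ref{p2}]
We express the optimality equation through the savings, as George and Harrison (2001) do for a single queue. Put
\[
G_j(x)=\bar\mu_jv(x)-T_jv(x)=\max_{a\in A_j(x)}\{\mu_j(a)D_j(x)-c_j(a)\}.
\]
If node $j$ is empty, then $G_j(x)=0$. Otherwise, and always for $j=0$, $G_j(x)$ is a fixed nondecreasing function of $D_j(x)$. Equation \eqref{acoe} becomes
\begin{equation}\label{balance}
G_0(x)+G_1(x)+G_2(x)=h_1x_1+h_2x_2-g .
\end{equation}

We claim that $G_j(x+e_i)\le G_j(x)$ for $0\le j<i\le2$. If node $j$ is empty, both sides vanish. Otherwise let $p$ represent $x+e_i$ and put $\eta=\sum_{k\ge i}\eps_k$, so that $p+\eta$ represents $x$. The claim follows because Property \ref{p1}(i) gives
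\[
D_j(x)-D_j(x+e_i)=\delta v(p+\eps_j,\,p+\eta)\ge0 .
\]
Comparing \eqref{balance} at $x$ and at $x+e_i$, we now obtain
\begin{align}
G_2(x+e_2)&\ge G_2(x)+h_2\quad\text{for all }x,\label{g2}\\
G_1(x+e_1)&\ge G_1(x)+h_1\quad\text{if }x_2=0.\label{g1}
\end{align}
For $x_i\ge1$, a strict increase of $G_i$ forces a strict increase of $D_i$. This proves the property for $i=2$, and for $i=1$ when $x_2=0$.

We finish the case $i=1$ by induction on $x_2$. Let $x_1,x_2\ge1$ and let $p$ represent $x$, so that
\[
D_1(x+e_1)-D_1(x)=\delta v(p+\eps_0,\,p+\eps_1).
\]
Node 2 is nonempty at both $p+\eps_0$ and $p+\eps_1$. By \eqref{g2}, $G_2>0$ at these points, so the optimal allocations to node 2 there are positive. Since $p+\eps_2$ represents $x-e_2$, Property \ref{p1}(ii) gives a number $\rho>0$ with
\[
D_1(x+e_1)-D_1(x)\ \ge\ \rho\,[D_1(x-e_2+e_1)-D_1(x-e_2)].
\]
The right-hand side is positive by the induction hypothesis.
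\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $i\in\{1,2\}$, $a\in\arg T_iv(x)$ and $a'\in\arg T_iv(x+e_i)$. If $x_i=0$, then $a=0\le a'$. Otherwise the optimality of $a$ and of $a'$ gives
\[
[\mu_i(a')-\mu_i(a)]\,D_i(x)\le c_i(a')-c_i(a)\le[\mu_i(a')-\mu_i(a)]\,D_i(x+e_i).
\]
By Property \ref{p2}, $\mu_i(a')\ge\mu_i(a)$. Since $\mu_i$ is strictly increasing, $a'\ge a$.
\end{proof}

\begin{rmk}
Theorem \ref{thm1} also holds if a holding cost is zero. The proof of part (i) used only $h_2>0$, and the case $x_2=0$ of part (ii) used only $h_1>0$. If $h_2=0$, the functions in \eqref{vi}, and hence $v$, do not depend on $x_2$. Then $\arg T_2v=\{0\}$ everywhere, and part (ii) reduces to the case $x_2=0$. If $h_1=0$, they are nondecreasing functions of $x_2$ alone (see Appendix C for the monotonicity). Then $D_1\le0$, so $\arg T_1v=\{0\}$ everywhere.
\end{rmk}

\section*{Appendix C}

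Liu et al.\ (2015) take the existence of $v$ as known. For completeness we verify it by the standard vanishing discount argument (Sennott, 1989).

The function $v_n^\alpha$ is the least expected discounted cost over $n$ steps, and it is nondecreasing in $n$. From a fixed initial state, the cost of a step grows at most linearly with time. So for $\alpha<1$ the limit $v^\alpha$ is finite. It satisfies $v^\alpha=T(\alpha v^\alpha)$, because $Tu(x)$ depends continuously on finitely many values of $u$.

Each $T_i$ preserves the property of being nondecreasing in $x_1$ and $x_2$. To see this, use at $x$ an action that is optimal at $x+e_j$. It can be inadmissible only if $j=i$ and $x_i=0$. In that case use the action $0$, and note that $x\le x+e_i+d_i$ coordinatewise. Hence $w_\alpha=v^\alpha-v^\alpha(0)\ge0$.

Now give every nonempty node its maximal allocation. The resulting chain is irreducible, with stationary distribution proportional to $(\lambda/\bar\mu_1)^{x_1}(\lambda/\bar\mu_2)^{x_2}$ (Jackson, 1957). Its cost per step has a finite stationary mean, so the expected cost of an excursion from $0$ is finite. By irreducibility, so is the expected cost $M(x)$ of reaching $0$ from $x$. Following this policy until the system is empty, and acting optimally afterwards, shows that $v_n^\alpha(x)\le M(x)+v_n^\alpha(0)$. Thus $0\le w_\alpha\le M$.

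Since $E$ is countable, $w_\alpha$ converges pointwise to some $v\ge0$ along a sequence $\alpha\uparrow1$. In the identity
\[
T(\alpha w_\alpha)=w_\alpha+(1-\alpha)v^\alpha(0),
\]
the last term must then converge to a constant $g$, and \eqref{acoe} follows.

Because $v\ge0$, iterating \eqref{acoe} shows that any policy which chooses minimizers has average cost at most $g$. Conversely, let $k_t\ge0$ be the expected cost of step $t$ under an arbitrary policy started at $x$. The Abelian inequality gives
\[
\limsup_{n\to\infty}\frac1n\sum_{t<n}k_t\ \ge\ \limsup_{\alpha\uparrow1}\,(1-\alpha)\sum_{t\ge0}\alpha^tk_t\ \ge\ \limsup_{\alpha\uparrow1}\,(1-\alpha)v^\alpha(x)\ \ge\ g .
\]
So $g$ is the optimal average cost, and every choice of minimizers attains it.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item George, J.M., Harrison, J.M. (2001). Dynamic control of a queue with adjustable service rate. \emph{Operations Research} 49, 720--731.
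\item Glasserman, P., Yao, D.D. (1994). Monotone optimal control of permutable GSMPs. \emph{Mathematics of Operations Research} 19, 449--476.
\item Jackson, J.R. (1957). Networks of waiting lines. \emph{Operations Research} 5, 518--521.
\item Koole, G. (2006). Monotonicity in Markov reward and decision chains: theory and applications. \emph{Foundations and Trends in Stochastic Systems} 1, 1--76.
\item Liu, Z., Chen, G., Wu, J. (2015). Analysis of the optimal resource allocation for a tandem queueing system. arXiv:1504.01248.
\item Rosberg, Z., Varaiya, P., Walrand, J. (1982). Optimal control of service in tandem queues. \emph{IEEE Transactions on Automatic Control} 27, 600--610.
\item Sennott, L.I. (1989). Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. \emph{Operations Research} 37, 626--633.
\item Topkis, D.M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research} 26, 305--321.
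\item Veatch, M.H., Wein, L.M. (1992). Monotone control of queueing networks. \emph{Queueing Systems} 12, 391--408.
\item Weber, R.R., Stidham, S. (1987). Optimal control of service rates in networks of queues. \emph{Advances in Applied Probability} 19, 202--218.
\end{list}

\end{document}
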